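\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\newcommand{\resultlabel}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Least Dissipation Is Not Additive\\[4pt]
\large A Folding Formula for Strongly Driven Finite-Memory Signals,\\ and Many Independent Copies for Nearly the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Must a machine that emits several independent signals pay for each of them? Let $V_\infty(P)$ be the infimum of the entropy production over all finite Markov jump machines whose observed stationary path law is exactly $P$. We determine $V_\infty$ to leading order in a strong-driving limit $\beta\to\infty$. The signals covered are independent products of finite-memory jump processes on undirected graphs, with exponential holding times set by the current symbol, positive jump probabilities of order $e^{-\beta c}$, and a limiting chain with one closed class. For these, $V_\infty/\beta$ converges to the value per unit time of an explicit linear program. The program places affinities on the steps of a typical trajectory, so that every walk back and forth along it pays, through its backward steps, for the rarity of the word it spells. The lower bound holds for machines of any size and any rates. It is approached by exact machines whose size does not grow with $\beta$. The formula shows that additivity can fail to the largest possible extent: for every $k$ and $\delta>0$ there is a time-symmetric finite-state signal with $0<V_\infty(P)<\infty$ and $V_\infty(P^{\otimes k})\le(1+\delta)V_\infty(P)$. Strict subadditivity already occurs for two copies of a four-symbol signal. Hence no lower bound that adds over independent signals recovers a fixed fraction of $V_\infty$ for all signals. For a fixed signal, the cost per copy remains positive whenever some sojourn density is not completely monotone. Finally, for the one-site signal $P_q$ of a driven three-state ring we prove $V_\infty(P_q)\sim\frac23\log(1/q)$ as $q\downarrow0$, two thirds of what the ring dissipates.
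\end{abstract}

\section{The question: must independent signals be paid for separately?}

An observer who sees part of a nonequilibrium system can usually bound its dissipation only from below. Among finite Markov models, the best possible bound is the least entropy production of any model that explains the observations \cite{Ehrich,SD,NGB}. Aznagulov \cite{Azn} studied this quantity when the whole stationary path law $P$ is prescribed. He proved that the cost $V_n(P)$ with at most $n$ states is attained when finite. He also proved that $V_\infty(P)=\inf_nV_n(P)$ is positive when a sojourn density is not completely monotone. The value of $V_\infty$ remained out of reach, and for his main example the bounds differ by a factor of $27$.

We compute this value, to leading order, for strongly driven finite-memory signals. The mechanism is retracing. A machine of finite entropy production can undo every transition it makes, so it can walk back and forth along any path it has followed. If such a walk spells a word that is very rare in the signal, the path must contain steps that are hard to undo. We show that, at leading order, this is the only source of cost.

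The formula also settles a structural question. Entropy production adds over independent machines, and observed irreversibility adds over independent signals. One might expect $V_\infty$ to add as well, but it does not. The signal may require a nearly one-way step \emph{somewhere} along a stretch of trajectory without fixing its location. A joint machine can then use the same step for many signals, while their observed paths remain exactly independent.

\begin{center}
\begin{tabular}{@{}p{0.40\textwidth}p{0.54\textwidth}@{}}
\toprule
\textbf{Question} & \textbf{Answer in this paper}\\
\midrule
What is the least dissipation over all architectures? &
For the finite-memory families of \S\ref{sec:def}, it is $\beta\Lambda_*+o(\beta)$, with $\Lambda_*$ given by a linear program (Theorem A).\\[4pt]
Does it add over independent signals? &
No. For each $k$ there is a signal whose $k$ copies cost almost the same as one (Theorem B).\\[4pt]
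Can an additive estimator be tight up to a universal factor? &
No (Corollary B.1).\\[4pt]
Can the cost per copy of a fixed signal tend to zero? &
Not when one of its sojourn densities fails to be completely monotone (Theorem C).\\[4pt]
Is the three-state ring nearly optimal for its one-site signal? &
No. In the strong-driving limit exactly one third of its dissipation is avoidable (Theorem D).\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions and a guide to the proofs}\label{sec:def}

\paragraph{Machines.} We use the setting of \cite{Azn}. A \emph{realization} of a stationary law $P$ is a finite irreducible generator $Q$, together with a map from states to symbols, whose stationary observed path has law $P$. With stationary law $\pi$ and fluxes $F_{ij}=\pi_iQ_{ij}$, its entropy production is
\[
\sigma(Q)=\sum_{i\ne j}F_{ij}\log(F_{ij}/F_{ji}).
\]
All states are even under time reversal. The relative entropy between the hidden path on $[0,T]$ and its reversal is $T\sigma$ \cite{Seifert12}. Write $V_n(P)$ for the infimum of $\sigma$ over realizations with at most $n$ states. Put $V_\infty=\inf_nV_n$, and $G_\kappa=\inf_n(V_n+\kappa n)$ for a state price $\kappa>0$.

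The joint law of independent signals is written $P^1\otimes\dots\otimes P^k$. Its realizations need not consist of separate parts. Ignoring all coordinates but one, or running separate machines, gives
\begin{equation*}
\max_iV_\infty(P^i)\le V_\infty(P^1\otimes\dots\otimes P^k)\le\sum_iV_\infty(P^i).\tag{2.1}
\end{equation*}

\paragraph{Signals.} Let the symbols be the vertices of a finite connected simple graph with at least one edge. A \emph{word} $w=w_0\dots w_n$ is a walk in this graph. It has $|w|=n$ steps, and step $t$ joins positions $t-1$ and $t$. Its reversal is $\bar w$. Fix $m\ge1$, and call a word with $m$ symbols a \emph{context}.

A \emph{finite-memory family} is a family of stationary signals, indexed by a large parameter $\beta$, of the following kind. The signal stays at a symbol for an exponential time whose rate $\lambda>0$ depends only on that symbol. It then jumps to a neighbor $y$ with probability $K_\beta(u,y)>0$, where $u$ consists of the last $m$ symbols visited. As $\beta\to\infty$ we assume:
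\begin{enumerate}[label=(\roman*),nosep]
\item $K_\beta(u,y)=e^{-\beta c(uy)+o(\beta)}$, with $0\le c(uy)\le c_{\max}<\infty$;
\item $K_\beta\to K_\infty$, and the limiting chain on contexts has exactly one closed class.
\end{enumerate}
An \emph{admissible family} $P_\beta$ is an independent product of $k\ge1$ finite-memory families. By lengthening contexts we may use a common $m$. Each step of a word of the product moves one coordinate. By (ii) there is a limiting stationary signal $P_\infty$. Words that it produces with positive probability are called \emph{typical}.

The \emph{rarity} $c(w)$ of a word in one coordinate is the sum of $c(uy)$ over all its subwords $uy$ with $m+1$ symbols. For a word of the product, add the rarities of the words traced by the coordinates. Typical words have rarity zero. For each fixed $w$,
\begin{equation*}
P_\beta\{\text{the path from time $0$ begins with }w\}\le e^{-\beta c(w)+o(\beta)}.\tag{2.2}
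\end{equation*}

Theorems A--D are stated in the next four sections. The construction of machines, which supplies the upper bounds, is collected in \S\ref{sec:tech} and uses none of these theorems.

\section{The folding formula}

A \emph{fold} of a word $w=w_0\dots w_n$ is a finite walk $\gamma$ on $\{0,\dots,n\}$ with steps $\pm1$. It spells the word $w\circ\gamma=w_{\gamma_0}w_{\gamma_1}\cdots$. Let $b_t(\gamma)$ count its backward crossings of step $t$, that is, its moves from $t$ to $t-1$. For a typical word define
\begin{equation*}
\Lambda(w)=\min\Big\{\sum_{t=1}^na_t:\ a\ge0,\ \ \sum_tb_t(\gamma)\,a_t\ge c(w\circ\gamma)\ \text{for every fold }\gamma\Big\}.\tag{A.1}
\end{equation*}
One should think of $\beta a_t$ as the entropy produced at step $t$.

A subword contributing to $c(w\circ\gamma)$ must contain a backward step, and each step lies in at most $m$ such subwords. So $a_t\equiv mc_{\max}$ is feasible and $\Lambda(w)\le mc_{\max}|w|$. A feasible vector restricts to a feasible vector on each subword, so $\Lambda$ is superadditive under concatenation. If $w[0,T]$ is the word traced during $[0,T]$, the finite limit
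\[
\Lambda_*=\lim_{T\to\infty}\frac1T\,\E_{P_\infty}\Lambda(w[0,T])
\]
therefore exists.

\resultlabel{Theorem A}{least dissipation under strong driving}
For every admissible family,
\begin{equation*}
\lim_{\beta\to\infty}\frac{V_\infty(P_\beta)}{\beta}=\Lambda_*.\tag{A.2}
\end{equation*}
For each $\delta>0$ there is an $n$, independent of $\beta$, such that $V_n(P_\beta)\le(\Lambda_*+\delta)\beta$ for all large $\beta$. In particular $G_\kappa(P_\beta)/\beta\to\Lambda_*$ for every fixed $\kappa>0$.

\medskip
The fold that runs straight from $n$ to $0$ gives $\Lambda(w)\ge c(\bar w)$. This is the usual bound by observed irreversibility \cite{RP}. The folds that turn around account for the hidden dissipation.

The lower bound rests on an inequality that holds for every signal and involves no limit. Fix a realization of a law $P$ with $\sigma<\infty$, and a time grid $0,\Delta,\dots,n\Delta$. Let $X_t$ be the hidden state at time $t\Delta$, and $y_t$ the observed word on the $t$-th cell. Let $F(x,y,x')$ be the law of $(X_0,y_1,X_1)$, and put
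\[
s_t=\log\frac{F(X_{t-1},y_t,X_t)}{F(X_t,\bar y_t,X_{t-1})}.
\]
Data processing gives $\E s_t\le\sigma\Delta$. Since $\E s_t^-\le\E e^{-s_t}\le1$, we also have
\begin{equation*}
\E s_t^+\le\sigma\Delta+1.\tag{A.3}
\end{equation*}
Call $\mathbf y=(y_1,\dots,y_n)$ the \emph{record}, and write $P(\mathbf y)$ for its probability. A fold $\gamma$ of the grid produces a record $\mathbf y\circ\gamma$ on $|\gamma|$ cells. It lists $y_t$ for each forward crossing of cell $t$, and $\bar y_t$ for each backward crossing.

\resultlabel{Lemma A.0}{folding inequality}
If $P(\mathbf y)>0$ and $\gamma$ has $|\gamma|\ge1$ steps, then
\begin{equation*}
\sum_tb_t(\gamma)\,\E[s_t\mid\mathbf y]\ \ge\ \log\frac1{P(\mathbf y\circ\gamma)}-|\gamma|\log\frac1{P(\mathbf y)}.\tag{A.4}
\end{equation*}

\begin{proof}
Given $\mathbf y$, let $\nu_t$ be the law of $X_t$ and $\mu_t$ the law of $(X_{t-1},X_t)$. Then
\begin{equation*}
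\mu_t(x,x')\le F(x,y_t,x')/P(\mathbf y).\tag{A.5}
\end{equation*}
Put $\ell=|\gamma|$. If the $j$-th move of $\gamma$ crosses cell $t$, let $\tilde\mu_j$ be $\mu_t$ for a forward move and its transpose for a backward move. The marginals of $\tilde\mu_j$ are $\nu_{\gamma_{j-1}}$ and $\nu_{\gamma_j}$. Write $\mathbf y\circ\gamma=(\tilde y_1,\dots,\tilde y_\ell)$, and define
\[
\rho(x_0,\dots,x_\ell)=\frac{\prod_{j=1}^\ell\tilde\mu_j(x_{j-1},x_j)}{\prod_{j=1}^{\ell-1}\nu_{\gamma_j}(x_j)},
\qquad
\psi(x_0,\dots,x_\ell)=\frac{\prod_{j=1}^\ell F(x_{j-1},\tilde y_j,x_j)}{\prod_{j=1}^{\ell-1}\pi(x_j)},
\]
with $0/0=0$. Here $\rho$ is the law of a Markov chain with pair marginals $\tilde\mu_j$. By the Markov property of the machine, $\psi$ has total mass $P(\mathbf y\circ\gamma)$. Jensen's inequality gives
\[
\log\frac1{P(\mathbf y\circ\gamma)}\le\E_\rho\log\frac\rho\psi
=\sum_{j=1}^\ell\E_{\tilde\mu_j}\log\frac{\tilde\mu_j}{F(\cdot,\tilde y_j,\cdot)}-\sum_{j=1}^{\ell-1}\KL(\nu_{\gamma_j}\|\pi).
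\]
Drop the last sum. By (A.5), a forward move contributes at most $-\log P(\mathbf y)$. A backward move across cell $t$ contributes at most $-\log P(\mathbf y)+\E[s_t\mid\mathbf y]$.
\end{proof}

The right side of (A.4) involves neither the number of states nor the rates.

\begin{proof}[Proof of the lower bound in Theorem A]
We may assume that $\liminf V_\infty(P_\beta)/\beta$ is finite. Choose a sequence $\beta\to\infty$ and realizations for which $\sigma_\beta/\beta$ tends to this value. Fix $T$ and $n$, and take $\Delta=T/n$. Let $\mathcal Y$ be the finite set of records with at most one jump per cell and with $P_\infty(\mathbf y)>0$. By (ii), $P_\beta(\mathbf y)\to P_\infty(\mathbf y)$. By (A.3), the numbers $\beta^{-1}\E[s_t^+\mid\mathbf y]$ are bounded for $\mathbf y\in\mathcal Y$. Along a subsequence they converge to limits $\alpha_t(\mathbf y)\ge0$.

Let $w$ be the word of $\mathbf y\in\mathcal Y$. Its $j$-th sojourn contains a grid point; let $\tau_j$ be the index of one. Any fold of $w$ lifts to a fold of the grid that spells the same word, by moving monotonically between the points $\tau_j$. Apply (A.4) to this lift, divide by $\beta$, and use (2.2). In the limit we find that
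\[
a_j=\sum_{\tau_{j-1}<t\le\tau_j}\alpha_t(\mathbf y)
\]
satisfies every constraint in (A.1). Hence $\sum_t\alpha_t(\mathbf y)\ge\Lambda(w)$. Summing (A.3) over the cells now gives
\[
T\lim\frac{\sigma_\beta}\beta\ \ge\ \E_{P_\infty}\big[\Lambda(w[0,T]);\ \text{at most one jump per cell}\big].
\]
Let $n\to\infty$, then divide by $T$ and let $T\to\infty$.
\end{proof}

The upper bound is proved in \S\ref{ss:finish}.

\section{Many signals for nearly the price of one}

Fix $N\ge4$. The symbols are the sites of the ring $\mathbb Z_N$, and all holding rates are $1$. The \emph{zigzag} is the word
\[
z=(0,1,\dots,N-1,\ N-2,\dots,1,\ 2,\dots,N-1,0).
\]
Its reversal $\bar z$ is also its mirror image. For $\beta\ge2$, consider the walk that leaves $0$ in a uniformly random direction and turns around with probability $1/\beta$ at every nonzero site. Multiply the probabilities of its two excursions $z,\bar z$ by $e^{-\beta}$, renormalize, and concatenate independent excursions. Call the resulting stationary signal $Z_{N,\beta}$. Each excursion is as likely as its reversal, so the signal is invariant under time reversal.

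\resultlabel{Theorem B}{failure of additivity}
For fixed $N\ge4$, $V_\infty(Z_{N,\beta})=\beta/N+o(\beta)$. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item For every $k\ge2$ and $\delta>0$ there is an $N$ such that, for all large $\beta$,
\[
V_\infty(Z_{N,\beta}^{\otimes k})\le(1+\delta)\,V_\infty(Z_{N,\beta}).
\]
\item For all large $\beta$, $V_\infty(Z_{4,\beta}^{\otimes2})<2\,V_\infty(Z_{4,\beta})$.
\end{enumerate}
By (2.1), the factor in (1) cannot be smaller than $1$.

\begin{proof}
\emph{Step 1: the family is admissible.} Take $m=|z|=3N-4$. For the unpenalized walk, let $H$ be the conditional mean of the penalty factor, given the current excursion so far. The new jump probabilities are the old ones multiplied by $H_{\rm after}/H_{\rm before}$, and they depend only on the last $m$ symbols. An unfinished excursion avoids both zigzags with probability at least $1/\beta$, so it has $1/\beta\le H\le1$. A finished one has $H\in\{1,e^{-\beta}\}$. Thus (i) holds, and $c(w)$ is the number of occurrences of $z$ and $\bar z$ in $w$.

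Up to exponentially small terms, the jump probabilities are bounded rational functions of $\beta$, so they converge. In the limit every context leads back to $0$, because an excursion that has departed from both zigzags goes straight. From then on the signal consists of \emph{laps}: straight circuits of $N$ steps, in independent uniform directions. This proves (ii).

\emph{Step 2: the folds that matter.} Let $w$ be a typical word of $k\ge1$ copies. A complete lap of coordinate $i$ occupies steps $t_1<\dots<t_N$ of $w$. Its \emph{core} is the set of all steps from $t_2$ to $t_{N-1}$, whichever coordinate they move. Its \emph{tip} is the set of positions $t_{N-1},\dots,t_N-1$, where coordinate $i$ sits at the last nonzero site of the lap.

An occurrence of $z$ or $\bar z$ in coordinate $i$ of $w\circ\gamma$ runs through one complete lap, starting from either end. In both cases it contains a \emph{hairpin}: a stretch of $\gamma$ whose crossings of $i$-steps are exactly $t_2,\dots,t_{N-1}$ forward and then $t_{N-1},\dots,t_2$ backward. The stretch begins and ends with these two crossings of $t_2$. Cut it just after the forward crossing of $t_{N-1}$, into an \emph{outward leg} and a \emph{return}. Then:
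\begin{itemize}[nosep]
\item the hairpin never goes to the right of the tip, and the return starts in the tip;
\item the outward leg crosses every step of the core forward;
\item the return crosses every step of the core backward, and no $i$-step forward.
\end{itemize}
We keep one hairpin for each occurrence, so there are $c(w\circ\gamma)$ hairpins. Those of a single coordinate are disjoint stretches of $\gamma$. Consequently, one unit of $a$ on step $t_2$ pays for all hairpins on that lap.

For $k=1$ one unit per lap is also necessary. Indeed, the zigzag that starts at the beginning of the lap crosses each core step backward once, and no other step backward. Laps occur at rate $1/N$, so $\Lambda_*=1/N$. Theorem A gives the first assertion.

\emph{Step 3: different coordinates use different backward moves.} Consider hairpins on laps of coordinates $i\ne j$. Suppose that the tip of the first lap lies entirely to the left of the tip of the second, and that the core of the first contains a $j$-step. We claim that the two returns share no move of $\gamma$.

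The second return starts to the right of every position of the first hairpin. So it starts either after that hairpin ends or before it begins. In the former case there is no overlap. In the latter case, an overlap would force the second return to contain the whole first outward leg. That leg crosses a $j$-step forward, which the second return never does.

\emph{Step 4: many copies.} Fix $0<\eta<1$. Call a lap \emph{good} if
\begin{enumerate}[label=(\alph*),nosep]
\item its core has at least $(1-\eta)kN$ steps;
\item its core contains a step of every other coordinate;
\item its tip meets no tip of another coordinate.
\end{enumerate}
Put $a_t=1/((1-\eta)kN)$ on every step, and add $1$ on step $t_2$ of every complete lap that is not good. By Steps 2 and 3, the returns of all hairpins on good laps are pairwise disjoint. By (a), each of them collects at least $1$ from the uniform part of $a$. The added units pay for the remaining hairpins. So $a$ is feasible.

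Let $\varepsilon_N$ be the long-run fraction of laps that are not good. The coordinates move at the times of independent Poisson processes of rate $1$. A core spans $N-3$ independent geometric gaps of mean $k$, so (a) holds with probability tending to one as $N\to\infty$. Condition (b) fails with probability at most $k2^{-(N-3)}$. A tip lasts for mean time $1$, while another coordinate is in a tip with probability $1/N$ and enters one at rate $1/N$. So (c) fails with probability at most $2k/N$. Hence $\varepsilon_N\to0$.

Steps occur at total rate $k$, and laps at total rate $k/N$. For $k$ copies, therefore,
\[
\Lambda_*\le\frac1N\Big(\frac1{1-\eta}+k\varepsilon_N\Big).
\]
Choose $\eta$ and then $N$ so that the bracket is less than $1+\delta$. Theorem A gives (1).

\emph{Step 5: two copies on four symbols.} Consider the pattern in which both coordinates are at $0$ and the next eight steps move coordinates $1,2,1,2,1,1,2,2$. The two cores are $\{3,4,5\}$ and $\{4,5,6,7\}$, and the tips are $\{5\}$ and $\{7\}$. Step 3 applies, so one unit on the fourth step pays for both laps. Give every other lap its own unit. Occurrences of the pattern do not overlap, and their rate is $\frac1{16}\cdot2\cdot2^{-8}$. Thus $\Lambda_*\le\frac12-2^{-11}$ for two copies, against $\frac14$ for one.
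\end{proof}

\resultlabel{Corollary B.1}{additive estimators cannot be uniformly tight}
Let $D$ be any functional of finitely realizable signals such that $0\le D\le V_\infty$ and $D(P^{\otimes k})\ge kD(P)$ for all $P$ and $k$. Then
\[
\inf\{D(P)/V_\infty(P):\ 0<V_\infty(P)<\infty\}=0.
\]

\begin{proof}
Theorem B(1) with $\delta=1$ gives a signal with $kD(P)\le V_\infty(P^{\otimes k})\le2V_\infty(P)$.
\end{proof}

In particular, one cannot compute the optimal bound for each of several signals and add the results, even if the signals are known to be exactly independent. The sum can exceed the true dissipation by a factor arbitrarily close to the number of signals.

\section{Where the sharing stops: an extensive floor}

In Theorem B(1) the signal depends on $k$. For a fixed signal of finite cost, subadditivity defines a cost per copy,
\[
V_{\rm bulk}(P)=\lim_{k\to\infty}\frac{V_\infty(P^{\otimes k})}k=\inf_k\frac{V_\infty(P^{\otimes k})}k.
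\]
For a proper subset $C$ of the symbols, let $r_C>0$ be the rate of its sojourns and $f_C$ the density of their durations. Recall that a density is completely monotone exactly when it is a mixture of exponential densities \cite{Widder}.

\resultlabel{Theorem C}{a floor on the cost per copy}
If $V_\infty(P)<\infty$, then for every $T>0$,
\begin{equation*}
V_{\rm bulk}(P)\ \ge\ \frac4T\inf_R\KL(R_{[0,T]}\,\|\,P_{[0,T]}),\tag{C.1}
\end{equation*}
where $R$ ranges over observed laws of finite reversible machines. If some $f_C$ is not completely monotone, then $V_{\rm bulk}(P)>0$.

\begin{proof}
We adapt the reversible-companion argument of \cite{Azn}, taking the relative entropy in the opposite order. Given a finite-cost realization of $P^{\otimes k}$, keep $\pi$ and replace the fluxes by $\bar F_{ij}=\sqrt{F_{ij}F_{ji}}$. The new machine is reversible. The relative entropy of its path law on $[0,T]$ with respect to the original one is
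\[
T\sum_{i\ne j}\Big(\bar F_{ij}\log\frac{\bar F_{ij}}{F_{ij}}-\bar F_{ij}+F_{ij}\Big)
=T\sum_{i<j}\big(\sqrt{F_{ij}}-\sqrt{F_{ji}}\big)^2\le\frac{T\sigma}4 .
\]
Let $R$ be its observed law. Each marginal $R^i$ is the observed law of a reversible machine. Relative entropy with respect to a product is superadditive, so on $[0,T]$ we have
\[
T\sigma/4\ge\KL(R\|P^{\otimes k})\ge\sum_i\KL(R^i\|P).
\]
This proves (C.1).

Suppose that the right side of (C.1) vanishes for every $T$. By Pinsker's inequality, some sequence of such laws $R$ converges to $P$ in total variation on every window. Let $\Phi(u)$ be the probability of staying in $C$ throughout $[0,u]$. For a reversible machine it equals $\langle\one,e^{uS}\one\rangle_\pi$, where the killed generator $S$ is self-adjoint, so it is completely monotone. Pointwise limits preserve this property \cite{Widder}. For $P$ we have $\Phi''=r_Cf_C$, so $f_C$ is completely monotone.
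\end{proof}

For $Z_{N,\beta}$, the sojourns away from $0$ converge in law to an Erlang distribution of order $N-1$, whose distribution function is not concave. Their density is therefore not completely monotone for large $\beta$. So $V_{\rm bulk}/V_\infty$ takes arbitrarily small positive values.

\section{The driven ring far from equilibrium}

Let $0<q<1$ and $s=1+q$. Consider the ring $A\to B_1\to B_2\to A$, with forward rates $1$ and backward rates $q$, and give $B_1,B_2$ the same symbol $B$. The observed law is the time-symmetric renewal signal $P_q$ of \cite{Azn}. The ring dissipates $(1-q)\log(1/q)$. The bounds reported in \cite{Azn} are $0.1025\le V_\infty(P_{1/20})\le2.73611$. This signal is outside the scope of Theorem A because its $B$-sojourns are not exponential, but the same construction of machines applies.

\resultlabel{Theorem D}{sharp asymptotics for the ring signal}
For every $0<q<1$,
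\begin{equation*}
V_\infty(P_q)\ge\frac{2(1+q)}3\log\frac{(1+q)^2}{4q}.\tag{D.1}
\end{equation*}
In particular $V_\infty(P_{1/20})>1.19$. As $q\downarrow0$, $V_\infty(P_q)=(\frac23+o(1))\log(1/q)$.

\begin{proof}
Take any realization of finite cost. For a state $i$ with symbol $B$, let $u_i$ be the flux into $i$ from all $A$-states, and $v_i$ the flux back. Both sum to the sojourn rate $r$, and the $B$-sojourn density satisfies $rf(0)=\sum_iu_iv_i/\pi_i$. The log-sum and Jensen inequalities give
\[
\sum_iu_i\log\frac{u_i}{v_i}
=\sum_iu_i\log\frac{u_i}{\pi_i}-\sum_iu_i\log\frac{v_i}{\pi_i}
\ge r\log\frac r{\pi(B)}-r\log f(0).
\]
The same holds with $u$ and $v$ exchanged. By log-sum, $\sigma$ is at least the sum of the two left sides. Substituting $r=s/3$, $\pi(B)=2/3$ and $f(0)=2q/s$ proves (D.1).

For the upper bound we apply Proposition 2 below, with $\beta=\log(1/q)$ and root $A$. Give $A$ the holding rate $s$. Give each $B$-state the holding rate $2s$ and a loop of probability $1/2$, which leaves the signal unchanged. Select the excursions $AB_2A$ and $AB_1^jB_2A$, $j\ge1$. Then $\hat c(ABA)=1$, and $\hat c$ vanishes on all other words. The limiting words are $AB^jA$ with $j\ge2$. A complete fold of such a word that spells $ABA$ crosses its first or last step backward. So one unit on each of these two steps is feasible. The excursion rate tends to $1/3$, which gives the coefficient $2/3$.
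\end{proof}

\section{What the formula leaves open}

Theorem A determines the leading order. We do not estimate the $o(\beta)$ term, and we do not address whether the infimum at a fixed $\beta$ is attained. The machines constructed below are large. Their states refer to the joint trajectory of all the signals, and a locality constraint on the hardware could change the answer.

Three questions remain. Can the ratio $V_\infty/V_{\rm bulk}$ be unbounded on a binary alphabet? Is there a formula for $V_{\rm bulk}$ that involves only one copy? And what replaces (A.1) for hidden Markov signals of unbounded memory? Lemma A.0 still applies to those signals, but our construction requires that a finite automaton can select one hidden path for each word.

\section{Technical proofs: building the machine}\label{sec:tech}

Given a feasible vector $a$, it is easy to build a hidden cycle that spells a typical word and has affinity about $\beta a_t$ on step $t$. Its backward moves also produce unwanted words, and the difficulty is to restore the law exactly. The constraints in (A.1) say that the unwanted words are rarer than they are in the target. We show that they can then be subtracted from the output of a second machine, which may be expensive but is seldom used.

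\subsection{Networks and their cost}

A \emph{network} is a finite connected directed graph in which every edge $e$ is paired with a reverse edge $\bar e$. It has positive weights $W(e)$, a symbol at each vertex, and a root $o$. Parallel edges are allowed, as are loops away from the root. In this section, words may repeat a symbol. An \emph{excursion} is a path from $o$ to $o$ with no other visit to $o$, and its weight is the product of its edge weights. The \emph{output} $p(w)$ is the total weight of the excursions that spell $w$.

Suppose that $\sum_wp(w)=1$. Let $H(v)$ be the total weight of the paths from $v$ stopped on reaching $o$, with $H(o)=1$. Then $0<H<\infty$. The numbers $W(e)H(v')/H(v)$, for edges $e:v\to v'$, are transition probabilities under which each excursion has probability equal to its weight. Add exponential holding times whose rates depend only on the symbol. The resulting observed law, and the rate $r$ of excursions, depend only on $p$ and these rates. The entropy production satisfies
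\begin{equation*}
\sigma\le r\sum_{\text{excursions }\omega}W(\omega)\sum_{e\in\omega}\log\frac{W(e)}{W(\bar e)}.\tag{8.1}
\end{equation*}
Indeed, the logarithmic flux ratio of an edge differs from $\log(W(e)/W(\bar e))$ by a gradient, which sums to zero along an excursion. Merging parallel edges and deleting loops can only lower the result, by log-sum.

\subsection{Subtracting from a network}

\resultlabel{Lemma 1}{subtraction without one-way edges}
For each edge $e$ of a network, let $D_e$ be a nonnegative $J\times J$ matrix with row sums at most $1-\zeta$, where $\zeta>0$. For an excursion $\omega=e_1\dots e_n$ put $g(\omega)=(D_{e_1}\cdots D_{e_n}\one)_1$. Then there is a network with at most $2J$ times as many vertices whose output is
\[
w\longmapsto\sum_{\omega\text{ spelling }w}W(\omega)\,(1-g(\omega)).
\]
Each of its edges lies over an original edge $e$, compatibly with reversal, and has weight between $\zeta W(e)/(2J)$ and $2W(e)$.

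\begin{proof}
Choose stochastic matrices $E_e$ with $E_e\ge D_e+\zeta/J$ entrywise. Replace each vertex $v\ne o$ by copies $(v,j,\epsilon)$, with $1\le j\le J$ and $\epsilon=\pm1$. Over each edge, join all copies of its endpoints. The edge over $e$ from $(j,\epsilon)$ to $(j',\epsilon')$ has weight
\[
\tfrac12W(e)\big(E_e+\epsilon\epsilon'D_e\big)_{jj'}.
\]
For edges leaving the root, use this formula with $(j,\epsilon)=(1,+1)$. An edge entering the root from $(j,\epsilon)$ has weight $W(e)(1-\epsilon(D_e\one)_j)$. These weights obey the stated bounds.

Expand the product of the weights above an excursion, and sum over the copies. Each sign appears in two consecutive factors. So only two terms survive: the one with no $D$ and the one with $D$ in every factor. They equal $W(\omega)$ and $-W(\omega)g(\omega)$.
\end{proof}

\subsection{From feasible affinities to an exact realization}

Consider networks on a fixed labeled graph whose weights are transition probabilities
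\[
W_\beta(e)=e^{-\beta c_e+o(\beta)},\qquad 0\le c_e\le c^*<\infty.
\]
Assume that $W_\beta\to W_\infty$, that the root is accessible from every vertex under $W_\infty$, and that the holding rates converge to positive limits. Write $p_\beta$ for the output, $P_\beta$ for the observed law, and $r$ for the limiting excursion rate. Excursion lengths have geometric tails, uniformly for large $\beta$.

A \emph{selection} is a set $\mathcal S$ of excursions that contains exactly one excursion for each output word, and is recognized by a deterministic finite automaton reading edges. Let $\hat c(w)$ be the sum of the $c_e$ along the selected excursion for $w$. A fold of $w$ is \emph{complete} if it starts and ends in $\{0,|w|\}$ and does not visit this set in between. Because edges have reverses, a complete fold of an output word spells an output word.

\resultlabel{Proposition 2}{exact realization of feasible affinities}
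In this setting, fix a selection. For each $w$ with $p_\infty(w)>0$, let $a^w\ge0$ satisfy
\begin{equation*}
\sum_tb_t(\gamma)\,a^w_t\ge\hat c(w\circ\gamma)\tag{8.2}
\end{equation*}
for every complete fold with a backward move. Then for each $\delta>0$ there is an $n$ such that
\[
\limsup_{\beta\to\infty}\frac{V_n(P_\beta)}\beta\le r\sum_wp_\infty(w)\sum_ta_t^w+\delta.
\]

\begin{proof}
Fix $\eta>0$, $0<\theta<1$, and a finite set $\mathcal W$ of words with $p_\infty(w)>0$. Let $L$ be their largest length. These choices do not depend on $\beta$.

\emph{Step 1: one cycle per word.} For each $w\in\mathcal W$, take a cycle $f_1\dots f_{|w|}$ through a common root that spells $w$. Different cycles share only the root. Give them the weights
\[
W(f_1)=\theta^{|w|}p_\beta(w),\qquad W(f_t)=1\ \ (t>1),\qquad W(\bar f_t)=W(f_t)\,e^{-\beta(a^w_t+\eta)}.
\]
The excursions of a cycle are the complete folds of its word. The output of all the cycles is $M_0+M_1$. Here $M_0(w)=\theta^{|w|}p_\beta(w)\one_{\mathcal W}(w)$ comes from straight forward traversals, and $M_1$ from excursions with a backward move.

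For an excursion $\omega$ of the original network that spells $w$, put
\[
g_0(\omega)=\theta^{|w|}\one_{\mathcal W}(w),\qquad g_1(\omega)=\one_{\mathcal S}(\omega)\,\frac{M_1(w)}{W_\beta(\omega)}.
\]
Summing $W_\beta(\omega)(g_0+g_1)(\omega)$ over the excursions that spell $w$ gives $M_0(w)+M_1(w)$. We will put $g_0+g_1$ in the form required by Lemma 1.

\emph{Step 2: an automaton for $g_1$.} Form a finite weighted automaton with a source and a sink. Its other states record a state of the automaton for $\mathcal S$, a nonroot vertex of one of the cycles, and whether a backward move has occurred. On reading an edge $e$, it may follow any cycle edge $f$ out of its current vertex whose target has the same symbol as the target of $e$, and is the root exactly when that target is. The weight of this transition is $W(f)/W_\beta(e)$. On returning to the root it enters the sink, provided that the edges read form a member of $\mathcal S$ and a backward move has occurred. Delete all states and transitions that lie on no path from source to sink. The total weight of such paths reading $\omega$ is $g_1(\omega)$.

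Assign to a transition the number $\ell=a_t^w+\eta-c_e$ if it follows $\bar f_t$ on the cycle for $w$, and $\ell=-c_e$ if it moves forward. Its weight is at most $e^{-\beta\ell+o(\beta)}$. A path from source to sink with $b\ge1$ backward moves has at most $L+2b$ transitions. By (8.2), it satisfies
\begin{equation*}
\sum\ell\ \ge\ \eta b\ \ge\ \eta'\cdot(\text{number of transitions}),\qquad\eta'=\frac\eta{L+2}.\tag{8.3}
\end{equation*}

\emph{Step 3: making every weight small.} Put $\phi=0$ at the source and the sink. At any other state $x$, let $\phi(x)$ be the infimum of $\sum(\ell-\eta')$ over paths from $x$ to the sink. It is finite by (8.3), since $x$ lies on a path from source to sink. Every transition $x\to x'$ satisfies
\[
\ell+\phi(x')-\phi(x)\ge\eta'.
\]
At the source this follows from (8.3), and elsewhere from the definition of $\phi$. Multiply the weight of each transition by $e^{-\beta(\phi(x')-\phi(x))}$. This leaves $g_1$ unchanged and makes every weight at most $e^{-\beta\eta'+o(\beta)}$. The automaton has a fixed size, so all its row sums tend to zero. In particular $M_1(w)\le o(1)\,p_\beta(w)$, uniformly in $w$.

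\emph{Step 4: exactness.} The function $g_0$ is computed by the prefix tree of $\mathcal W$, with weight $\theta$ on each transition. An edge into the root is accepted only if it completes a word of $\mathcal W$. Identify the initial state of this tree with the source above. We obtain matrices $D_e$ for $g_0+g_1$, of a fixed size $J$, with row sums at most $\theta+o(1)$. For large $\beta$, Lemma 1 applies with $\zeta=(1-\theta)/2$. It gives a correction network with output $p_\beta-M_0-M_1$. Join it to the cycles at the root. The total output is exactly $p_\beta$, and the number $n$ of vertices does not depend on $\beta$.

\emph{Step 5: cost.} We estimate the sum in (8.1) in three parts. Straight traversals contribute at most
\[
\beta\sum_{w\in\mathcal W}p_\beta(w)\Big(\sum_ta^w_t+\eta|w|\Big).
\]
Other excursions of the cycles contribute at most $O(\beta)\sum_w|w|M_1(w)=o(\beta)$. In the correction network, each logarithmic weight ratio is at most $\beta c^*+o(\beta)$. So that network contributes at most $(\beta c^*+o(\beta))\sum_w|w|(p_\beta-M_0)(w)$. Using the uniform geometric tails, we obtain
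\[
\limsup_{\beta\to\infty}\frac{V_n(P_\beta)}\beta\le r\sum_wp_\infty(w)\Big[\sum_ta_t^w+\eta|w|+c^*|w|\big(1-\theta^{|w|}\one_{\mathcal W}(w)\big)\Big].
\]
The constant $c^*$ does not depend on $\eta,\theta,\mathcal W$. So the last two terms contribute less than $\delta$ when $\eta$ is small, $\theta$ is close to $1$, and $\mathcal W$ is large.
\end{proof}

\subsection{A realization of finite memory with reverse edges}

The chain on contexts realizes a finite-memory signal, but its edges need not have reverses. A change of basis supplies them. Write $u\cdot y$ for the last $m$ symbols of $uy$. Let $d(u,v)$ be $m$ minus the number of symbols in the longest common suffix of $u$ and $v$. This is an integer-valued ultrametric. For distinct contexts with the same last symbol,
\begin{equation*}
d(u\cdot y,v\cdot y)=d(u,v)-1.\tag{8.4}
\end{equation*}

\resultlabel{Lemma 3}{adding reverse edges}
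For a finite-memory family, put $\xi=e^{-\beta(c_{\max}+1)}$. For large $\beta$, the same signal is generated by a jump chain on contexts, observed through the last symbol, with
\[
\tilde K_\beta(u,v)=(1+o(1))\,K_\beta(u,y)\,\xi^{\,d(u\cdot y,\,v)}
\]
whenever the last symbol $y$ of $v$ is a neighbor of the last symbol of $u$. All other entries vanish.

\begin{proof}
Let $\mathcal L$ be the matrix with zero row sums whose off-diagonal entries are $\xi^{d(u,v)}$ when $u,v$ have the same last symbol, and $0$ otherwise. Put $U=I-\mathcal L$. It is block diagonal with respect to the last symbol, and $U\one=\one$. Within a block, the Neumann series and the ultrametric inequality give
\[
U^{-1}(u,v)=(1+O(\xi))\,\xi^{d(u,v)}.
\]
Regard $K_\beta$ as a matrix on contexts, and set $\tilde K_\beta=UK_\beta U^{-1}$. Its entries vanish unless the last symbols are neighbors. In that case,
\[
\tilde K_\beta(u,v)=\sum_{u'}U(u,u')\,K_\beta(u',y)\,U^{-1}(u'\cdot y,v).
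\]
The term $u'=u$ has the claimed size. By (8.4) and the triangle inequality, every other term is $O(\xi^{d(u\cdot y,v)+1})$. These terms are negligible because $\xi=o(K_\beta(u,y))$.

So $\tilde K_\beta$ is nonnegative and irreducible for large $\beta$, and its rows sum to one. If $\pi$ is stationary for $K_\beta$, then $\pi U^{-1}$ is stationary for $\tilde K_\beta$. Finally, $U$ commutes with the projections onto symbols, so it cancels in the probability of every word. The holding times depend only on the symbols, so the two signals agree.
\end{proof}

\subsection{The upper bound in Theorem A}\label{ss:finish}

\begin{proof}[Completion of the proof]
Run the $k$ chains of Lemma 3 independently in continuous time, and take the jump chain on tuples of contexts. Its edges have reverses, and its limit has one closed class. Choose a tuple $u^*$ in that class, and fix $0<\varepsilon<1$. Add a root $o$ with the same symbol and the same outgoing probabilities as $u^*$. Redirect a fraction $\varepsilon$ of every transition into $u^*$ to $o$. The observed law is unchanged. The network satisfies the standing assumptions of Proposition 2, and $r=O(\varepsilon)$.

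Select the excursions in which each coordinate makes the true update $u\to u\cdot y$ at every step except possibly its last. That last step necessarily leads to $u_i^*$. Each output word has exactly one such excursion: Lemma 3 provides the last edges, and interior visits to $u^*$ use the nonroot copy. A finite automaton recognizes this set by remembering the current vertex and which coordinates have made a false update.

For an output word $v$, the sums $\hat c(v)$ and $c(v)$ differ only through the first $m-1$ steps and the last step of each coordinate. Hence
\begin{equation*}
\hat c(v)\le c(v)+C_0,\qquad C_0=2km(c_{\max}+1).\tag{8.5}
\end{equation*}
Now let $p_\infty(w)>0$. Then $w$ is typical. It is spelled by an excursion made of true updates with exponent zero, since all other edges have limiting weight zero. Mark the first $m$ and the last $m$ steps of each coordinate in $w$. Let $a^w$ be an optimizer of (A.1), increased by $C_0$ on each marked step.

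We check (8.2). If a complete fold crosses a marked step backward, the inequality follows from (8.5). Otherwise the fold goes from $0$ to $|w|$ and crosses each marked step exactly once. Each coordinate of $v=w\circ\gamma$ then either equals that of $w$, or shares its first $m$ and last $m$ steps. So the initial terms in $\hat c(v)$ vanish and the last updates are true. Thus $\hat c(v)=c(v)$, and (8.2) follows from (A.1).

For every $\delta>0$, Proposition 2 now gives an $n$ with
\[
\limsup_{\beta\to\infty}\frac{V_n(P_\beta)}\beta\le r\sum_wp_\infty(w)\Lambda(w)+2kmC_0r+\frac\delta3.
\]
By superadditivity, the sum of $\Lambda$ over the complete excursions in $[0,T]$ is at most $\Lambda(w[0,T])$. The renewal-reward theorem therefore bounds the first term by $\Lambda_*$. The second term is less than $\delta/3$ for small $\varepsilon$. This proves the bound on $V_n$ and, with the lower bound, (A.2). The statement about $G_\kappa$ follows from $V_\infty\le G_\kappa\le V_n+\kappa n$.
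\end{proof}

\section{Relation to prior work}

The functionals $V_n$, $V_\infty$ and $G_\kappa$, and the family $P_q$, are taken from Aznagulov \cite{Azn}. Earlier optimizations over hidden models are due to Ehrich \cite{Ehrich}, Skinner and Dunkel \cite{SD}, and Nitzan, Ghosal and Bisker \cite{NGB}. Skinner and Dunkel showed that waiting times can reveal dissipation in a time-symmetric signal. Bounds based on observed irreversibility and visible transitions include \cite{RP,MES}, and the field is reviewed in \cite{Seifert25}. Our proofs use neither the attainment theorem of \cite{Azn} nor any numerical optimization.

Dissipation that is logarithmic in a small probability also appears in work of Riechers, Boyd, Wimsatt and Crutchfield \cite{RBWC}. They study computations under time-symmetric control, where nonreciprocated transitions between given memory states are costly. In Theorem A the hidden states are not given, and the freedom to choose where the irreversibility occurs produces the linear program.

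Rolandi, Abiuso and Perarnau-Llobet \cite{RAP} showed that interactions can make the dissipation of slow finite-time protocols grow sublinearly in the number of systems. This is the closest precedent we know for Theorem B. Their protocols create interactions along the way between prescribed endpoints. Here the machine is autonomous and stationary, and the entire observed paths must be independent. By contrast, joint processing of independent systems does not beat the sum of their Landauer bounds \cite{RW}. The costs of modularity and of multipartite constraints \cite{BMC,Wolpert} concern restrictions on how a given composite system may be operated.

Several of the tools have classical origins. The proof of Lemma A.0 glues pair marginals into a Markov chain, as in entropy proofs of inequalities for graph homomorphisms \cite{KR}. Lemma 1 is related to Turakainen's embedding of signed automata in stochastic ones \cite{Tur}. The change of basis in Lemma 3 is in the spirit of positive realization theory \cite{BF}. The geometric-mean companion used for Theorem C is discussed in \cite{Azn}, where it is credited to Diaconis and Miclo.

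What we believe to be new is the folding formula with its matching exact construction, the failure of additivity and its consequence for inference, and the sharp asymptotic cost of $P_q$.

\end{document}
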